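# FEEDBACK CONTROL OF STEPS AND RESTARTS, AND THE BEST ALMOST SURE ORDER OF CONVERGENCE OF THE STOCHASTIC QUASI-GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Ermol'ev [1] proved that the stochastic quasi-gradient method converges with probability 1 when its steps are programmed in advance. He asked for faster controls that react to the trajectory. Here we find the order of convergence that such a control can guarantee if it may also restart from stored points.

We consider convex problems in $R^n$ with a nonempty bounded solution set, and quasi-gradients with no additive bias and a known bound on the second moment. We construct one control, which is told nothing about the growth of the function, and bound its almost sure rate of approach to the solution set in terms of that growth. The rate is geometric at a sharp minimum and has an iterated logarithm under power growth. For every growth law, no method can guarantee more on all problems with that law, apart from constant factors in time and accuracy, even if it knows the law. The constants depend only on a bound for the dimension of the solution set.

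## FUNDAMENTAL DEFINITIONS

Let $\mathfrak D\subset R^n$ be closed and convex, and let $\pi$ be the projection onto it. Let $\mathfrak D^*\subset\mathfrak D$ be an unknown nonempty closed convex set of solutions, and $d(x)$ the distance from $x$ to $\mathfrak D^*$. At any point $x\in\mathfrak D$, chosen in the light of the history $\mathcal F$, we can observe a random vector $\xi$. We assume that

$$\mathbf M(\|\xi\|^2\mid\mathcal F)\le 1, \tag{1}$$

$$(\mathbf M(\xi\mid\mathcal F),\,x-x^*)\ge \alpha(d(x))\,d(x)\quad\text{for all }x^*\in\mathfrak D^*. \tag{2}$$

Here $\mathbf M$ denotes expectation, and $\alpha:(0,\infty)\to(0,1]$ is a nondecreasing function, which we call the *slope*. The right side of (2) is zero if $d(x)=0$. A known bound $h^2$ on the second moment reduces to (1) on dividing $\xi$ by $h$. The observations need not be independent.

Suppose that $F$ is convex and continuous on $\mathfrak D$, with least value $F^*$ attained on a bounded set $\mathfrak D^*$. Suppose also that $\mathbf M(\xi\mid\mathcal F)=c\hat F_x(x)$, where $\hat F_x$ is a generalized gradient and the unknown factor $c$ is at least a constant $c_0>0$. Then (2) holds with

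$$\alpha(r)=\min\Big\{1,\ c_0\inf_{x\in\mathfrak D,\ d(x)\ge r}\frac{F(x)-F^*}{d(x)}\Big\}.$$

By convexity the infimum can be restricted to the compact set where $d(x)=r$, so it is positive. Thus every such problem has a slope. Condition (2) is a version, for all radii at once, of inequality (18) in [1].

The stochastic quasi-gradient process is

$$x^{k+1}=\pi(x^k-\varrho_k\xi^k), \tag{3}$$

where $\xi^k$ is observed at $x^k$. More generally, a *method* is any rule, possibly randomized, that chooses the points of observation and names an approximation $y^s$ after $s$ observations. Its *settling time* $N(\varepsilon)$ is the least $s$ such that $d(y^{s'})<\varepsilon$ for all $s'\ge s$. We compare it with

$$T(\varepsilon)=\int_\varepsilon^1\frac{dr}{r\,\alpha^2(r)}+\frac1{\alpha^2(\varepsilon)}\ln\ln\frac{16}{\varepsilon\,\alpha(\varepsilon)},\qquad 0<\varepsilon\le1. \tag{4}$$

Feedback rules for $\varrho_k$ go back to Kesten [2]; see also [3]. At a nondegenerate root, suitably programmed steps give a law of the iterated logarithm [4]. Recent almost sure rates for the last iterate on convex classes are in [5]. For known power growth, the best rates for a fixed number of observations were found in [6, 7].

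When the growth is unknown, the methods of [6] for uniformly convex functions and of [8] for functions of one variable lose powers of $\ln s$. The closest earlier work is that of Carmon and Hinder [9], who reduce the loss to iterated logarithms for strongly convex functions by a bisection on the step length. An unknown error bound is used in [10] to obtain the rate $o(s^{-1/2})$ in function value.

For sharp minima with known constants, the method of [11] reaches accuracy $\varepsilon$ with a prescribed probability in a number of steps polynomial in $\ln(1/\varepsilon)$. On the line, geometric convergence under noise of known level is classical [12]. To our knowledge, no method was known to have the best almost sure order for all slopes, or even for all power laws at once.

Below, $C$ denotes an absolute constant, not always the same.

**THEOREM 1.** *For each $p\in\{0,\dots,n\}$ there is a method, depending only on $p$, $\mathfrak D$ and an initial point, with the following property. If (1) and (2) hold and $\dim\mathfrak D^*\le p$, then with probability 1*

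$$N(32\varepsilon)\le C(p+1)^2\,T(\varepsilon)\quad\text{for all sufficiently small }\varepsilon. \tag{5}$$

*The method consists of runs of (3), whose constant step lengths, durations and starting points are determined by the history.*

One can always take $p=n$. If the solution is known to be unique, one can take $p=0$, and then (5) is free of the dimension.

**THEOREM 2.** *Let $\alpha\le1/2$ be any slope, and consider any method on $\mathfrak D=[0,1]$, possibly depending on $\alpha$. There is a convex $F$ with a unique minimum point, and there are observations $\xi=\pm1$ with conditional mean $\hat F_x(x)$ satisfying (2), such that with probability at least $1/2$*

$$N(\varepsilon/16)>T(\varepsilon)/64\quad\text{for a sequence of values }\varepsilon\to0. \tag{6}$$

Write $C_p$ for the factor $C(p+1)^2$ in (5). In the two corollaries, $F$ is convex, $\dim\mathfrak D^*\le p$, the observations satisfy (1) and have conditional mean $\hat F_x(x)$, and $F(x)-F^*\ge\mu\,d(x)^\kappa$ whenever $d(x)$ is small enough.

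**COROLLARY 1.** *If $\kappa=1$ and $0<\mu\le1/2$, the method of Theorem 1 satisfies, with probability 1,*

$$\limsup_{s\to\infty}s^{-1}\ln d(y^s)\le-\mu^2/C_p .$$

*No method makes this upper limit less than $-64\mu^2$ with probability 1 on all such problems.*

**COROLLARY 2.** *If $\kappa>1$ and $\mu>0$, the same method satisfies, with probability 1,*

$$\limsup_{s\to\infty}\Big(\frac{\mu^2s}{\ln\ln s}\Big)^{1/(2\kappa-2)}d(y^s)\le32\,C_p^{1/(2\kappa-2)}.$$

*No method makes this upper limit zero with probability 1 on all such problems.*

Indeed, by convexity we may take $\alpha(r)=\mu\min(r,a)^{\kappa-1}$ with a small $a>0$. Then $T(\varepsilon)\sim\mu^{-2}\ln(1/\varepsilon)$ for $\kappa=1$, and $T(\varepsilon)\sim\mu^{-2}\varepsilon^{2-2\kappa}\ln\ln(1/\varepsilon)$ for $\kappa>1$. Inverting (5) gives the upper bounds. For the lower bounds, invert (6) with $\alpha(r)=\min(1/2,\kappa\mu r^{\kappa-1})$. Integration of (2) shows that the function in Theorem 2 has the required growth.

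## TRIALS, SEARCH AND DESCENT

Assume (1), (2) and $\dim\mathfrak D^*\le p$. Put $\beta=2100(p+3)$ and

$$Q_i=\inf\{r>0:\alpha(r)\ge2^{-i}\}\in[0,\infty],\qquad i=0,1,\dots$$

The numbers $Q_i$ do not increase with $i$. They appear only in the proofs.

A *trial of rank $i$ and radius $r$* from $x\in\mathfrak D$ consists of $m=256\beta\,4^i$ steps of (3), started at $x$, with step length $\varrho=r/(16\beta\,2^i)$. Let $y$ be its end point. The trial is *short* if $\|y-x\|\le9r$, and *long* otherwise.

**LEMMA 1.** *Given the history before a trial, there is an event of probability at least $1-32/\beta$ on which:*

*a) if $d(x)\le4r$, the trial is short;*

*b) if the trial is short, then $d(y)\le r+Q_i$.*

We call the trial *regular* if this event occurs.

**Proof.** Let $x^0=x,\dots,x^m=y$ be the points of the trial. Put $d_k=d(x^k)$ and $\sigma=\varrho\sqrt m=r/\sqrt\beta$. Let $x^*$ be the solution nearest to $x$, and let $\bar d$ be either of the functions $d$ and $\|\cdot-x^*\|$. Expanding the square in (3) gives the quasi-Féjer inequality

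$$\mathbf M(\bar d(x^{k+1})^2\mid\mathcal F_k)\le\bar d(x^k)^2-2\varrho\,\alpha(d_k)d_k+\varrho^2 .$$

Put $V_k=(\bar d(x^k)^2+\sigma^2)^{1/2}$. Concavity of the square root gives

$$\mathbf M(V_{k+1}\mid\mathcal F_k)\le V_k-\varrho\,\alpha(d_k)d_k/V_k+\varrho^2/(2\sigma).$$

Also $|V_{k+1}-V_k|\le\varrho\|\xi^k\|$. Hence the martingale with increments $V_{k+1}-\mathbf M(V_{k+1}\mid\mathcal F_k)$ has variance at most $\sigma^2$. By Kolmogorov's inequality its modulus reaches $r/4$ with probability at most $16/\beta$.

Take the event that this happens for neither choice of $\bar d$. Since $r/2+3\sigma/2\le3r/4$, on this event

$$\bar d(y)\le\bar d(x^k)+\frac{3r}4-\varrho\sum_{\nu=k}^{m-1}\frac{\alpha(d_\nu)d_\nu}{V_\nu},\qquad0\le k\le m. \tag{7}$$

With $\bar d=\|\cdot-x^*\|$ and $k=0$ we get $\|y-x\|\le2d(x)+r$, which proves a).

Now take $\bar d=d$. If $d_k\le\max(Q_i,\sigma)$ for some $k$, then (7) gives $d(y)\le Q_i+r$. Otherwise every term of the sum is at least $2^{-i}/\sqrt2$. Since $\varrho m=16\cdot2^ir$, we then have $d(y)\le d(x)-10r$, and the trial is long. This proves b). ∎

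Fix $R>0$, and assign to each integer *level* $l$ the radius $r_l=2^{-l}R$. A pair $(x,l)$ is *correct for rank $i$* if

$$d(x)\le16\max(r_l,Q_i). \tag{8}$$

We shall use two procedures. Each has a rank $i$ and a positive integer *weight* $w$, and makes at most $12(p+3)w$ trials of rank $i$. An execution is *sound* if fewer than $w$ of its trials are irregular. By Lemma 1 and successive conditioning, the probability of an unsound execution is at most

$$\binom{12(p+3)w}{w}\Big(\frac{32}\beta\Big)^w\le\Big(\frac{384\,e\,(p+3)}{\beta}\Big)^w\le2^{-w}. \tag{9}$$

**1. Search.** This procedure estimates $d(z)$ for a given point $z$. It combines the bisection of [9] with the weighting used in search with false answers [13].

Let $l'<l''$ be integers with $l''-l'\le2^w$, and consider the levels in $(l',l'']$. A short trial of radius $r_l$ is said to *cover* all levels $\le l$, and a long one all levels $\ge l$. A level covered $\nu$ times has mass $2^{-\nu}$.

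Make $8w$ trials from $z$. For each, use a radius $r_l$ such that the levels $\le l$ and the levels $\ge l$ each carry at least half of the current mass. Return the largest level $\lambda$ covered by at least $w$ short trials, or $\lambda=l'$ if there is none.

**LEMMA 2.** *In a sound search:*

*a) if $\lambda>l'$, then $(z,\lambda)$ is correct;*

*b) if $\lambda<l''$, then $d(z)>2r_\lambda$.*

**Proof.** Each trial multiplies the total mass by at most $3/4$. The final mass is at most $2^w(3/4)^{8w}<2^{-2w}$, so every level is covered more than $2w$ times.

If $\lambda>l'$, some regular trial of radius at most $r_\lambda$ was short. Lemma 1b gives $d(z)\le10r_\lambda+Q_i$, and (8) follows.

If $\lambda<l''$, level $\lambda+1$ is covered by at least $w$ long trials. One of them is regular, so Lemma 1a gives $d(z)>4r_{\lambda+1}=2r_\lambda$. ∎

**2. Descent.** This procedure advances a pair $(x,l)$ by $w$ levels. It repairs errors by walking back through the levels, in the manner of [14].

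Start at $x$ with $r=4r_l$, and repeatedly make a trial of radius $r$ from the current point. After a short trial, mark its end point, move there, and halve $r$. After a long trial, remain at the current point and double $r$. Stop when $q=4(p+3)w$ points have been marked. If this has not happened after $3q$ trials, return $x'=x$.

Otherwise choose a $p$-dimensional affine plane $E$ and $q-4w$ of the marked points so that their largest distance from $E$ is least. Project these $4(p+2)w$ points onto $E$. For each way of deleting $4w$ of the projections, take the convex hull of the rest. Any $p+1$ of these hulls share a projection, so by Helly's theorem all of them have a common point $\bar x$. Return $x'=\pi(\bar x)$.

This selection combines the majority rule of [15] with the center point of [16]. The choice of $\bar x$ is specified by semialgebraic conditions and can therefore be made measurably.

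**LEMMA 3.** *If $(x,l)$ is correct and the descent is sound, then $(x',l+w)$ is correct.*

**Proof.** We may assume that $Q_i<\infty$. Let $\bar r$ be the least radius $r_k$ that is at least $\max(r_{l+w},Q_i)$. For the current point $\tilde x$ and radius $r$, let $\psi$ be the least nonnegative integer such that

$$r\le2^\psi\bar r,\qquad d(\tilde x)\le4\cdot2^\psi\bar r .$$

Initially $\psi\le w+2$. There are four kinds of trial.

- A regular long trial has $d(\tilde x)>4r$, so $2r\le2^\psi\bar r$. It does not increase $\psi$.
- A regular short trial with $r\le\bar r$ marks a point with $d\le2\bar r$ and makes $\psi=0$.
- A regular short trial with $r>\bar r$ marks a point with $d\le2r$. It decreases $\psi$ by at least 1.
- An irregular trial either doubles $r$ or moves the current point by at most $9r$. It increases $\psi$ by at most 2.

There are therefore at most $w+2+2(w-1)=3w$ trials of the third kind. Hence all but at most $4w$ marked points have $d\le2\bar r$. Call these points good.

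Suppose that $q$ points are marked. Comparison with a plane containing $\mathfrak D^*$ shows that the chosen points lie within $2\bar r$ of $E$. So the projections of the chosen good points have $d\le4\bar r$. Their convex hull contains $\bar x$, and $d$ is convex. Thus

$$d(x')\le d(\bar x)\le4\bar r<8\max(r_{l+w},Q_i).$$

It remains to consider fewer than $q$ marked points. If $r_l\le Q_i$, then $d(x)\le16Q_i$, and $(x,l+w)$ is correct. If $r_l>Q_i$, then initially $2^\psi\bar r=r$. Since $\psi$ rises by less than $2w$ in all, the long trials outnumber the short ones by less than $2w$. So $3q$ trials must mark $q$ points, and this case cannot occur. ∎

To *examine $z$ on $(l',l'']$* with weight $w\ge6$, we make a search and then act as follows:

- If $\lambda=l''$, the result is the pair $(z,l'')$.
- If $l'<\lambda<l''$, the result is the pair $(x',\lambda+w)$ given by a descent of weight $w$ from $(z,\lambda)$.
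- If $\lambda=l'$, we *reject* $z$.

When the executions are sound, any resulting pair is correct. Its point $x'$ also satisfies

$$d(x')\le\max(d(z),16Q_i). \tag{10}$$

In the first case this is trivial. In the second it follows from $16r_{\lambda+w}\le2r_\lambda<d(z)$.

## CONTROL OF THE STEP LENGTH

Trials of low rank are cheap, but below the unknown radius $Q_i$ they may report progress that has not been made. We let one rank do the descending, while each higher rank occasionally inspects the rank beneath it and takes over on finding a false report. Passing points along a chain of copies of a method recalls the restart scheme of [17].

Fix $x^0\in\mathfrak D$, $R>0$, and integers $L\ge6$ and $K\ge0$. Put $B=2^KL$. Each rank $i=0,\dots,K$ holds a *record* $(x_i,l_i)$, initially $(x^0,0)$. One rank is the *leader*, and it has a base point $z$ and a starting round $u_0$. Initially the leader is rank 0, with $z=x^0$ and $u_0=0$. Ranks below the leader are dropped for good.

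Each round $u=1,\dots,2^{K+3}$ has two parts.

*Advance.* Let $i$ be the leader and $v=u-u_0$. Do nothing unless $v$ is a power of two and $v\ge2^i$. In that case put $w=4^{-i}vB$, and let rank $i$ examine $z$ on $(l_i,l_i+2^w]$ with weight $w$. The result becomes its record. If $z$ is rejected, the new record comes instead from a descent of weight $w$ from $(x_i,l_i)$.

*Inspection.* Take, in increasing order, the ranks $i$ above the leader for which $2^i$ divides $u$. Rank $i$ examines $x_{i-1}$ on $(l_{i-1}-3,l_{i-1}]$ with weight $L+2(K-i)$. The result becomes its record. If $x_{i-1}$ is rejected, rank $i$ keeps its old record and becomes the leader, with $z=x_{i-1}$ and $u_0=u$.

After the last round we return $y=x_K$.

**THEOREM 3.** *Given $p$, a number of observations $t$, and $\delta\in(0,1/2]$, one can choose $L$ and $K$ so that at most $t$ observations are made and the following holds. Suppose that (1) and (2) are satisfied, $\dim\mathfrak D^*\le p$, and $d(x^0)\le R$. Then, with probability at least $1-\delta$, we have $d(y)<32\varepsilon$ for every $\varepsilon\in(0,R/2]$ such that*

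$$t\ge C(p+1)^2\Big[\int_\varepsilon^R\frac{dr}{r\,\alpha^2(r)}+\frac1{\alpha^2(\varepsilon)}\ln\frac{\log_2(R/\varepsilon)}\delta\Big]. \tag{11}$$

**Proof.** *Cost and soundness.* An advance or inspection involves at most two executions and at most $C(p+1)^2w4^i$ observations. Rank $i$ makes at most $2^{K+3-i}$ inspections. So the sum of $w4^i$ over all inspections is at most

$$8\cdot4^K\sum_{a\ge0}2^{-a}(L+2a)\le24L4^K.$$

For an advance, $w4^i=vB$. The values of $v$ used by one leader add up to at most twice the length of its term, so the advances contribute at most $2\cdot2^{K+3}B=16L4^K$. The total cost is thus at most $C_0(p+1)^2L4^K$, where $C_0$ is an absolute constant.

By (9), the probability that some execution is unsound is at most

$$2\sum_{a\ge0}2^{a+3}\,2^{-L-2a}+2\sum_{a,k\ge0}2^{-2^{a+k}L}\le40\cdot2^{-L}.$$

Take $L=\lceil\log_2(40/\delta)\rceil$, and the largest $K\ge0$ with $C_0(p+1)^2L4^K\le t$. If there is no such $K$, return $x^0$; a large constant in (11) excludes this case. From now on suppose that all executions are sound.

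*Properties of the records.* By Lemmas 2 and 3, every record is correct for its rank. Moreover:

(A) An inspection that does not reject gives rank $i$ a level at least $l_{i-1}$, and (10) holds with $z=x_{i-1}$.

(B) The base point of a leader $i\ge1$ satisfies $d(z)\le16Q_{i-1}$. Indeed, rejection gives $d(z)>2r_{l_{i-1}-3}=16r_{l_{i-1}}$, while $(z,l_{i-1})$ is correct for rank $i-1$.

(C) An advance from level $l$ ends either at level $l+2^w$, or at a level $\lambda+w$ with $\lambda\ge l$ and $2r_\lambda<d(z)$. It satisfies (10). When $z$ is rejected, these statements hold with $\lambda=l$, by Lemmas 2b and 3.

In particular, the levels of the records are nonnegative, and a leader's level never decreases.

*The target level.* Let $i(k)$ be the least $i\ge0$ with $\alpha(r_k)\ge2^{-i}$. It is nondecreasing in $k$, and

$$Q_{i(k)}\le r_k,\qquad4^{i(k)}\le4\alpha^{-2}(r_k).$$

Given $\varepsilon$, choose $j\ge1$ with $\varepsilon\le r_j<2\varepsilon$. Put $I=i(j)$ and $\Gamma=\sum_{k=1}^j4^{i(k)}$. Comparing the sum with the integral gives

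$$\Gamma\le\frac4{\ln2}\int_\varepsilon^R\frac{dr}{r\,\alpha^2(r)}+\frac4{\alpha^2(\varepsilon)}.$$

So (11), with a large enough constant, implies

$$\Gamma+4^I(L+\log_2j)\le L4^K. \tag{12}$$

In particular $I\le K$. It suffices to deduce from (12) that $d(y)\le16r_j$.

Write $(x_i(u),l_i(u))$ for the record at the end of round $u$. Statements about it are made only when rank $i$ has not been dropped before that round.

*Ranks up to $I$.* Put $G(l)=\sum_{k=1}^l4^{i(k)}$ for $0\le l<j$, and $G(l)=\infty$ for $l\ge j$. Let $v_i$ be the least power of two with $v_i\ge2^i$ and $4^{-i}v_iB\ge\log_2j$. Then

$$v_i\le2^i+2\cdot4^iB^{-1}\log_2j .$$

Define $D_{-1}=0$ and $D_i=D_{i-1}+2^i+v_i$. We prove by induction on $i\le I$ that

$$G(l_i(u))\ge B(u-D_i)/4. \tag{13}$$

Consider first the rounds up to and including the one, if any, in which rank $i$ becomes the leader. Its record then dates from a round $u'\ge u-2^i$, and is either the initial record ($u'=0$) or the result of an inspection. By (A) and the induction hypothesis,

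$$G(l_i(u))\ge B(u-2^i-D_{i-1})/4. \tag{14}$$

For $i=0$ this concerns only $u=0$, where it is trivial.

Now let rank $i$ be the leader since round $u_0$. If $u-u_0<v_i$, then (13) follows from (14) at $u_0$, since the level does not decrease. Otherwise the last advance had $v\ge v_i$ and $v>(u-u_0)/2$, and its weight satisfied $2^w\ge j$. Let it start at level $l$. If it ends at a level $\ge j$, then (13) is trivial. If not, by (C) it ends at $\lambda+w<j$.

Let $J$ be the largest $k\in\{1,\dots,j\}$ with $i(k)<i$, or 0 if there is none. If $J\ge1$, then (B) and (C) give

$$2r_\lambda<d(z)\le16Q_{i-1}\le16r_J,$$

so $\lambda>J-3$. This inequality is also true if $J=0$. Hence the interval $(\max(l,J),\lambda+w]$ contains at least $w-3\ge w/2$ levels $k$, and each has $i(k)\ge i$. The advance therefore increases $G$ by at least

$$4^iw/2=vB/2\ge B(u-u_0)/4 .$$

Together with (14) at $u_0$, this proves (13).

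Put $U_I=D_I+4\Gamma/B$. For $u\ge U_I$, inequality (13) forces $l_I(u)\ge j$. Since $Q_I\le r_j$, correctness gives $d(x_I(u))\le16r_j$.

*Ranks above $I$.* Put $U_i=U_{i-1}+2^{i+1}$ for $i>I$. We show by induction that $d(x_i(u))\le16r_j$ for $u\ge U_i$. Note that $Q_i\le Q_{i-1}\le r_j$.

If rank $i$ has made an advance, the claim follows from (B) and (C). If it has not, then either it is not the leader or it has led for fewer than $2^i$ rounds. Its record then comes from an inspection in a round $u'>u-2^{i+1}\ge U_{i-1}$. The claim follows from (A) and the induction hypothesis.

Finally, by (12),

$$U_K\le2^{K+2}+\frac{3\cdot4^I\log_2j+4\Gamma}B\le2^{K+3}.$$

Rank $K$ is never dropped, so $d(y)\le16r_j<32\varepsilon$. ∎

**Proof of Theorem 1.** Run the control from $x^0$ in successive cycles $k=1,2,\dots$, with $t=2^k$, $R=k$ and $\delta=(k+1)^{-2}$. Add idle observations so that cycle $k$ has exactly $2^k$ of them. Let $y^s$ be the output of the last completed cycle, or $x^0$ if there is none. By the Borel–Cantelli lemma, with probability 1 the conclusion of Theorem 3 holds in all but finitely many cycles.

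For $\varepsilon\le1/2$, the bracket in (11) is at most

$$T(\varepsilon)+5\alpha^{-2}(\varepsilon)\ln(k+1). \tag{15}$$

With $C$ from (11), let $k(\varepsilon)$ be the least $k$ such that $2^k\ge11C(p+1)^2T(\varepsilon)$. It tends to infinity as $\varepsilon\to0$. By (4), $k(\varepsilon)=O\big(\ln\frac{16}{\varepsilon\alpha(\varepsilon)}\big)$, so for small $\varepsilon$

$$\ln(k(\varepsilon)+1)\le2\ln\ln\frac{16}{\varepsilon\alpha(\varepsilon)} .$$

Thus (15) is at most $11T(\varepsilon)$ at $k=k(\varepsilon)$, and (11) holds in that cycle. It also holds in all later cycles, since $t$ doubles while (15) less than doubles. Therefore $N(32\varepsilon)\le2^{k(\varepsilon)+1}$ for all small $\varepsilon$, which gives (5). ∎

**Note 1.** The iterates of (3) with programmed steps $\varrho_k\ge0$ do not attain the rate of Corollary 1. Take $\mathfrak D=R$, $F=|x|/2$, $x^0=1$, and $\xi=\pm1$ with mean $\frac12\operatorname{sign}x$. If $\sum\varrho_k=\infty$, then $\sum|x^k|=\infty$, because $|x^k|+|x^{k+1}|\ge\varrho_k$. If $\sum\varrho_k<\infty$, choose $k_0$ with $\sum_{k\ge k_0}\varrho_k<1/2$. With probability $4^{-k_0}$ the first $k_0$ steps go to the right, and then $x^k\ge1/2$ forever. So no program guarantees even $|x^k|=O(k^{-1-\gamma})$ almost surely, for any $\gamma>0$.

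## THE LOWER BOUND

We prove Theorem 2 by choosing the problem at random. The iterated logarithm arises much as it does in sequential testing [18].

Let $b_0,b_1,\dots$ be independent fair bits. Put $\Delta_0=[0,1]$, and let $\Delta_{k+1}$ be the leftmost or rightmost closed quarter of $\Delta_k$, according to $b_k$. Let $\theta$ be the common point of these intervals. Put $a_k=\alpha(4^{-k})$ and $\tau_k=a_k^{-2}$, and define

$$g(x)=a_k\operatorname{sign}(x-\theta)\quad\text{for }x\in\Delta_k\setminus\Delta_{k+1},\qquad g(\theta)=0 .$$

The function $g$ is nondecreasing. It is therefore a generalized gradient of the convex function $F(x)=\int_\theta^xg$, whose only minimum point is $\theta$. An observation at $x$ is $\pm1$ with conditional mean $g(x)$. Condition (2) holds because $|x-\theta|\le4^{-k}$ on $\Delta_k$.

Let $\mathcal F_s$ be generated by the method's own randomness and the first $s$ observations, and let $\mathcal B_k$ be generated by $b_0,\dots,b_{k-1}$. Let $q_k(s)$ be the smaller of the two conditional probabilities of the values of $b_k$ given $\mathcal B_k\vee\mathcal F_s$. Put

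$$I_k(s)=\ln2-\mathbf MH(q_k(s)),$$

where $H$ is the binary entropy. This is the mutual information between $b_k$ and $\mathcal F_s$ given $\mathcal B_k$, and it is nondecreasing in $s$.

**LEMMA 4.** *For every method and every $s$,*

$$\sum_{k\ge0}\tau_kI_k(s)\le\frac43s,\qquad\mathbf M\frac1{q_k(s)}\le4e^{6s/\tau_k}. \tag{16}$$

**Proof.** For two laws on $\{\pm1\}$ with means $m,m'\in[-1/2,1/2]$, the $\chi^2$ divergence is at most $\frac43(m-m')^2$. So is the Kullback–Leibler divergence.

Let $x$ be the point of observation number $s+1$, and put $m_k=\mathbf M(g(x)\mid\mathcal B_k\vee\mathcal F_s)$. This is a martingale in $k$. By the chain rule for information,

$$I_k(s+1)-I_k(s)\le\tfrac43\mathbf M(m_{k+1}-m_k)^2 .$$

If $x\notin\Delta_k$, then $g(x)$ is determined by $x$ and $\mathcal B_k$, so $m_{k+1}=m_k$. If $x\in\Delta_k$, then $|m_k|$ and $|m_{k+1}|$ are at most $a_k$.

Put $Y_k=\tau_km_k^2$ if $x\in\Delta_k$, and $Y_k=1$ otherwise. Then $0\le Y_k\le1$. Since $\tau_{k+1}\ge\tau_k$, we have $Y_{k+1}\ge\tau_km_{k+1}^2$ whenever $x\in\Delta_k$. Hence

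$$\tau_k\mathbf M(m_{k+1}-m_k)^2\le\mathbf MY_{k+1}-\mathbf MY_k .$$

Summing over $k$ and then over the observations proves the first inequality.

For the second, fix $b_0,\dots,b_{k-1}$ and the method's randomness. Let $P_0$ and $P_1$ be the laws of the first $s$ observations given $b_k=0$ and $b_k=1$. After any history, the means of the next observation under these laws differ by at most $2a_k$. Conditioning step by step shows that $\sum P_1^2/P_0$ and $\sum P_0^2/P_1$ are at most $(1+6/\tau_k)^s$. Therefore the conditional mean of $1/q_k(s)$ is at most

$$\frac12\sum(P_0+P_1)^2\Big(\frac1{P_0}+\frac1{P_1}\Big)\le3+e^{6s/\tau_k}.\qquad∎$$

**Proof of Theorem 2.** For $k\ge1$ put $s_k=\lceil T(4^{1-k})/64\rceil$ and $q_k=q_k(s_k)$. Let $A_k$ be the event that $y^{s_k}$ and $\theta$ are not strictly on the same side of the midpoint of $\Delta_k$. On $A_k$ we have $|y^{s_k}-\theta|\ge4^{-k-1}$, so the inequality in (6) holds for $\varepsilon=4^{1-k}$.

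The $\sigma$-algebras $\mathcal H_k=\mathcal B_k\vee\mathcal F_{s_k}$ increase, $A_k\in\mathcal H_{k+1}$, and $\mathbf P(A_k\mid\mathcal H_k)\ge q_k$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_k$ occur almost surely on the event $\{\sum q_k=\infty\}$. It suffices to show that this event has probability at least $1/2$. Fubini's theorem then supplies a fixed $\theta$ for which (6) has probability at least $1/2$.

Put $S_k=\tau_0+\dots+\tau_k$ and $z_k=\ln(4^{k+2}\sqrt{\tau_k})$. By (4),

$$T(4^{1-k})\le S_k\ln4+\tau_{k-1}\ln z_{k-1}. \tag{17}$$

*Case 1: $\tau_{j-1}\ln z_{j-1}\le S_j$ for infinitely many $j$.* For large $j$ of this kind, (17) gives $s_j\le3S_j/64$. By (16),

$$\sum_{k=1}^j\tau_kI_k(s_k)\le\sum_{k=1}^j\tau_kI_k(s_j)\le S_j/16 .$$

Since $S_j\to\infty$, it follows that $\liminf I_k(s_k)\le1/16$. As $\ln2-H(1/4)>1/8$, we obtain $\liminf\mathbf P(q_k\le1/4)\le1/2$. So with probability at least $1/2$ we have $q_k>1/4$ infinitely often.

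*Case 2: $S_k<\tau_{k-1}\ln z_{k-1}$ for all large $k$.* Then $\tau_k/\tau_{k-1}<\ln z_{k-1}$. Hence, for large $k$,

$$z_k-z_{k-1}\le\ln4+\tfrac12\ln\ln z_{k-1}\le\sqrt{z_{k-1}},$$

so that $\sqrt{z_k}\le\sqrt{z_{k-1}}+1/2$. Thus $z_k\le k^2$ eventually, and (17) gives $s_k\le\frac5{64}\tau_k\ln k$ for large $k$.

By (16), $\mathbf M(1/q_k)\le4\sqrt k$ for these $k$. Therefore $\sum(k^2q_k)^{-1}<\infty$ with probability 1. Since $q_k+(k^2q_k)^{-1}\ge2/k$, the series $\sum q_k$ diverges with probability 1. ∎

**Note 2.** The integral term is needed at every accuracy, not only along a sequence. Suppose that a method achieves $|y^s-\theta|<4^{-j-1}$ with probability at least $3/4$ on all the problems above. Then $\mathbf Mq_k(s)\le1/4$ for $k\le j$, so $I_k(s)>1/8$ by the concavity of $H$. Now (16) gives

$$s\ge\frac3{32}S_j\ge\frac1{16}\int_{4^{-j}}^1\frac{dr}{r\,\alpha^2(r)}.$$

## EXAMPLES

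**1. Stochastic Approximation of a Quantile.** Let $Y$ have distribution function $\Phi$, and suppose that $\Phi(x^*-r)<\gamma<\Phi(x^*+r)$ for all $r>0$. Each experiment reveals only whether a fresh copy of $Y$ is at most $x$. For $\xi=\mathbf 1\{Y\le x\}-\gamma$, conditions (1) and (2) hold with

$$\alpha(r)=\min\{\Phi(x^*+r)-\gamma,\ \gamma-\Phi(x^*-r)\}.$$

With probability 1, the method of Theorem 1 has error $O(\sqrt{\ln\ln s/s})$ if $\Phi'(x^*)>0$. It converges geometrically if $\Phi$ jumps strictly across $\gamma$ at $x^*$. If $\alpha(r)$ is of order $1/\ln(1/r)$ near zero, its error is $O(\exp(-cs^{1/3}))$ for some $c>0$. The method is the same in all three cases.

**2. Two-Stage Linear Programming.** Consider the two-stage problem of [1], with $\mathfrak D$ a bounded polyhedron and finitely many scenarios. Suppose that the correction problem always has a finite optimum, and that a bound is known for the quasi-gradients formed from its dual variables. The expected cost is piecewise linear, so its minimum is sharp by Hoffman's error bound [19].

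By Corollary 1, the distance to the set of optimal plans decreases geometrically with probability 1. Each observation uses one sampled scenario, and the noise need not vanish at a solution. The constant in Hoffman's bound need not be known.

**3. Saddle Points.** Let $\Psi(u,v)$ be continuous and convex-concave on a product of compact convex sets. Suppose that it has a saddle point $x^*=(u^*,v^*)$ with $\Psi(u,v^*)>\Psi(u^*,v)$ at every other point $x=(u,v)$. Let $\xi$ satisfy (1) and have conditional mean $(\hat\Psi_u,-\hat\Psi_v)$, so that (3) is the stochastic Arrow–Hurwicz process.

The left side of (2) is then at least $\Psi(u,v^*)-\Psi(u^*,v)$, and compactness gives a positive slope. Theorem 1 applies with $p=0$, although the mean of $\xi$ need not be a gradient.

## CONCLUSION

Under (1) and (2), the function (4) gives the best settling time that can be guaranteed with probability 1, up to constant factors in time and accuracy. Knowing the slope in advance does not improve this order. In (11), the search for the unknown radius adds an iterated logarithm to the cost, but almost sure convergence already requires such a term.

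The result has limits. The control uses restarts, and (5) concerns the approximations $y^s$ rather than every point of observation. It bounds their distance from $\mathfrak D^*$ and does not assert convergence to a single point when there are many solutions. Only observations are counted: the constants are large, and the selection in Lemma 3 is laborious for large $p$.

It remains open whether the factor $(p+1)^2$ can be removed, and how much of (5) can be achieved by varying $\varrho_k$ along a single trajectory of (3).

## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 1969.
2. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, 1958.
3. B. Delyon and A. Juditsky, "Accelerated stochastic approximation," SIAM J. Optim., 3, 1993.
4. V. F. Gaposhkin and T. P. Krasulina, "On the law of the iterated logarithm in stochastic approximation processes," Theory Probab. Appl., 19, 1974.
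5. W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.
6. A. Juditsky and Yu. Nesterov, "Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization," Stochastic Systems, 4, 2014.
7. A. Ramdas and A. Singh, "Optimal rates for stochastic convex optimization under Tsybakov noise condition," Proc. ICML, 2013.
8. S. Chatterjee, J. Duchi, J. Lafferty, and Y. Zhu, "Local minimax complexity of stochastic convex optimization," Proc. NIPS, 2016.
9. Y. Carmon and O. Hinder, "Making SGD parameter-free," Proc. COLT, 2022; arXiv:2205.02160.
10. O. Hinder and Y. Jiang, "Asymptotic lower bounds for continuous optimization," arXiv:2609.34303, 2026.
11. D. Davis, D. Drusvyatskiy, and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions," Math. Program., 2024.
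12. M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," Problems Inform. Transmission, 10, 1974.
13. R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," J. Comput. System Sci., 20, 1980.
14. U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," SIAM J. Comput., 23, 1994.
15. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
16. R. Rado, "A theorem on general measure," J. London Math. Soc., 21, 1946.
17. J. Renegar and B. Grimmer, "A simple nearly optimal restart scheme for speeding up first-order methods," Found. Comput. Math., 22, 2022.
18. R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," Ann. Math. Statist., 35, 1964.
19. A. J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, 49, 1952.
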